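\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\e}{\varepsilon}
\newcommand{\gp}[3]{(#1|#2)_{#3}}

\title{Recognizing Metric Spaces with Linear Structure from Small Subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite metric space embeds in a tree as soon as its four-point subsets do, and Gromov's tree approximation lemma makes this statement stable. We extend both results to metric graphs with cycles. Suppose that every subset of $O(\beta+1)$ points of an $n$-point metric space embeds, with additive error $\e$, in some graph of first Betti number at most $\beta$. We prove that the whole space embeds in such a graph with error $O((\beta+\log n)\e)$, and in a graph of first Betti number at most $7\beta$ with error $O(\e\log n)$. Subsets of linear size are necessary, and so is the logarithm. We deduce a criterion for a geodesic space to be Gromov-Hausdorff close to a graph. For isometric embeddings we also allow arbitrarily many cycles: subsets of $O(k+1)$ points decide whether a space embeds in a graph with at most $k$ independent cycles in each block.
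\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Road networks, fault systems and evolutionary histories with hybridization are described by metric graphs, but they are often observed only through a table of distances. Chazal and Sun \cite{CS} proved that a geodesic space which is Gromov-Hausdorff close to an unknown metric graph is also close to the Reeb graph of a distance function. There, as in other reconstruction results \cite{A+,CHS}, the existence of the unknown graph is a hypothesis. One would like to know what this hypothesis says about the distances themselves, and what evidence can be given when it fails.

For trees the answer is classical. By the four-point theorem \cite{Z,B}, a finite metric space embeds isometrically in a tree if and only if each of its four-point subsets does. By Gromov's lemma \cite[\S 6.1]{G}, if these subsets embed with error $\e$, then a space with $n$ points embeds with error $O(\e\log n)$. This is why hyperbolicity serves as a measure of tree-likeness. To our knowledge, neither statement had a counterpart for graphs with an arbitrary prescribed number of cycles, with any bound on the size of the subsets.

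\paragraph{Contribution.}
Call a \emph{$(\beta,\e)$-model} of a metric space a map from it to a metric graph of first Betti number at most $\beta$ that changes each distance by at most $\e$. Our main result is the following.

\medskip\noindent
{\bf Theorem \ref{thm:main}.} {\em There are absolute constants $K$ and $C$ with the following property. Let $X$ be a metric space with $n\ge2$ points, let $\beta\ge0$ be an integer and let $\e\ge0$. If every subset of at most $K\beta+4$ points of $X$ has a $(\beta,\e)$-model, then $X$ has
\[
\text{a } \big(\beta,\ C(\beta+\log n)\e\big)\text{-model}
\qquad\text{and}\qquad
\text{a } \big(7\beta,\ C\e\log n\big)\text{-model}.
\]}

For $\beta=0$ this is Gromov's lemma. For $\e=0$ it says that a finite metric space embeds isometrically in a graph with at most $\beta$ independent cycles if and only if its subsets of at most $K\beta+4$ points do. Nothing is assumed about the lengths of edges or cycles, or about the density of the sample. The proof has to overcome two difficulties that do not arise for trees.
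\begin{itemize}
\item[-] A graph with cycles is not determined by the distances between sample points. The models of different subsets can therefore be unrelated, and they cannot be patched together. We never compare two models. Using the metric alone, we remove trees from $X$ and divide what remains into paths. If there are too many paths, we exhibit a small subset with no model.
\item[-] A model of the ends of these paths may have no room for their other points, because the arc joining two ends can be shared with unrelated shortest paths. We make room by a surgery that preserves the first Betti number.
\end{itemize}
We draw three consequences. Theorem \ref{thm:gh} expresses the hypothesis of \cite{CS} in terms of small subsets. Theorem \ref{thm:level} gives a criterion with $O(k+1)$ points for isometric embedding in graphs of level $k$, the class used for phylogenetic networks \cite{GBP}, in which the total number of cycles is unbounded. Finally, the proof is an algorithm that returns either a graph or a small obstruction.

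\paragraph{Related work.}
Criteria involving boundedly many points go back to Menger's theorem for Euclidean spaces \cite{M}. They are also known for totally decomposable metrics \cite{BD} and for the rectilinear plane \cite{BC}. The realization of finite metrics by graphs has mostly been studied with total length as the objective \cite{HY,ISZ}. Metrics realized by cacti, the graphs of level at most one, can be recognized in polynomial time \cite{HHMM}.

For geodesic spaces, M\'emoli, Okutan and Wang \cite{MOW} compare the best approximation by graphs of bounded Betti number with Reeb graphs and persistence barcodes. In coarse graph theory, additive approximations have been derived from the absence of fat theta curves \cite{PS} or of many distant fat cycles \cite{ABBD}. These hypotheses concern paths in the space. Ours concerns only distance matrices of bounded size, and it applies to any finite metric.

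Several tools come from elsewhere. Subtracting a constant from all the distances to one point is the compaction of \cite{SZ}, studied as trimming in \cite{T}. Removing leaves and then shortening paths is the scheme of tree contraction \cite{MR}. Lemma \ref{lem:walk} adapts the usual local-to-global argument for chains of points in hyperbolic spaces. Lemma \ref{lem:chain} adapts an argument of Ehrenfeucht and Rozenberg \cite{ER} on modular decomposition.

\medskip
Section \ref{sec:prelim} fixes the notation. Section \ref{sec:main} proves the approximation theorems, and Section \ref{sec:level} treats graphs of bounded level. The algorithm is given in Section \ref{sec:algo} and the lower bounds in Section \ref{sec:ex}.

\section{Preliminaries: metric graphs, models and trimming}\label{sec:prelim}

A \emph{metric graph} $G$ is a finite connected graph whose edges are intervals of positive length, with the shortest path metric $d_G$. Loops, multiple edges and the one-point graph are allowed. Its first Betti number is denoted by $\beta_1(G)$. This number does not increase when a connected subgraph is contracted to a point. Logarithms are in base $2$.

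\begin{definition}
A \emph{$(\beta,\e)$-model} of a pseudometric space $(X,d)$ is a metric graph $G$ with $\beta_1(G)\le\beta$, together with a map $\phi:X\to G$ such that $|d_G(\phi(x),\phi(y))-d(x,y)|\le\e$ for all $x,y\in X$.
\end{definition}

Let $X$ be finite. We may replace $G$ by a union of shortest paths between the points of $\phi(X)$, and suppress the vertices of degree two outside $\phi(X)$. The number of edges is then bounded in terms of $|X|$ and $\beta$, and their lengths are at most $\operatorname{diam}X+\e$. Taking a limit and contracting the edges of length zero shows that \emph{if $X$ has a $(\beta,\e)$-model for every $\e>0$, then it has a $(\beta,0)$-model}.

The \emph{Gromov product} is $\gp acw=\frac12(d(a,w)+d(w,c)-d(a,c))$. A $(\beta,\e)$-model changes it by at most $3\e/2$. In a tree it is the distance from $w$ to the arc $[a,c]$, and
\begin{equation}\label{eq:tree}
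\gp acw\ge\min\{\gp abw,\gp bcw\}.
\end{equation}

Given $\lambda:X\to[0,\infty)$, put $d_\lambda(x,y)=d(x,y)-\lambda(x)-\lambda(y)$ for $x\ne y$, and $d_\lambda(x,x)=0$. When $d_\lambda$ is a pseudometric we call it a \emph{trimming} of $d$.

\begin{lemma}\label{lem:trim}
If a finite space $(X,d)$ has a $(\beta,\e)$-model, then every trimming $(X,d_\lambda)$ has a $(\beta,4\e)$-model.
\end{lemma}

\begin{proof}
For each $x$, attach a new pendant edge of length $3\e/2$ at $\phi(x)$ and move $\phi(x)$ to its tip. The resulting distance $\rho$ satisfies $d_\lambda+2\e\le\rho_\lambda\le d_\lambda+4\e$ on pairs of distinct points. Hence $\rho_\lambda$ is a pseudometric, and so is $\rho_{\lambda'}$ whenever $0\le\lambda'\le\lambda$.

Now, for each $x$ in turn, contract the closed ball of radius $\lambda(x)$ around $\phi(x)$. If $\rho'$ is the current distance, this subtracts $\lambda(x)$ from the distances to $x$. It replaces $\rho'(y,z)$, for $y,z\ne x$, by
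\[
\min\{\rho'(y,z),\ \rho'(y,x)+\rho'(x,z)-2\lambda(x)\}.
\]
By the previous paragraph this minimum is $\rho'(y,z)$. The final graph therefore realizes $\rho_\lambda$.
\end{proof}

\section{Approximation of metric spaces from their small subsets}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $K$ and $C$ with the following property. Let $(X,d_X)$ be a metric space with $n\ge2$ points, let $\beta\ge0$ be an integer and let $\e\ge0$. If every subset of at most $K\beta+4$ points of $X$ has a $(\beta,\e)$-model, then $X$ has a $(\beta,C(\beta+\log n)\e)$-model and a $(7\beta,C\e\log n)$-model.
\end{theorem}

We prove the theorem with $K=3000$, making no effort to optimize the constants. It follows from the lemmas of the next four subsections. By the limiting argument of Section \ref{sec:prelim} we may assume that $\e>0$. We use three scales:
\[
\delta=4\e,\qquad \eta=25\delta,\qquad s=12\eta .
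\]

\subsection{Removing trees}

The first reduction applies to any finite metric space.

\begin{lemma}\label{lem:rake}
There are a nonempty set $S\subset X$ and a trimming $d$ of the restriction of $d_X$ to $S$ such that:
\begin{itemize}
\item[(i)] $d(x,y)>s$ for all distinct $x,y\in S$;
\item[(ii)] if $|S|>1$, then for every $x\in S$ there are $p,q\in S\setminus\{x\}$ with $\gp pqx=0$ in $(S,d)$;
\item[(iii)] if $(S,d)$ has a $(\beta',E)$-model, then $X$ has a $(\beta',E+2s\log n)$-model.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $(S,d)=(X,d_X)$ and give each point weight $1$. While $|S|>1$, apply one of the following operations if possible.
\begin{itemize}
\item[-] \emph{Merge.} If two points are at distance at most $s$, delete the lighter one and add its weight to the other. Ties are broken arbitrarily.
\item[-] \emph{Trim.} If $t=\min\{\gp pqx : p,q\in S\setminus\{x\}\}$ is positive for some $x$, subtract $t$ from all the distances from $x$ to other points. The minimum includes the case $p=q$, so $d$ remains a pseudometric.
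\end{itemize}
Trimming $x$ makes this minimum zero at $x$ and does not increase it at any other point. So there are at most $n$ trims in a row, and the process stops. At that time (i) and (ii) hold.

To prove (iii), undo the operations in reverse order. To undo a trim, attach a pendant edge of length $t$ at $\phi(x)$ and move $\phi(x)$ to its tip; no error changes. To undo the merge of $x$ into $y$, set $\phi(x)=\phi(y)$ and $k(x)=k(y)+1$, where $k=0$ on the final set $S$. By induction the error on a pair $x,z$ is at most $E+s(k(x)+k(z))$. The weight at least doubles at each step of a chain of merges, so $k\le\log n$.
\end{proof}

Until the proof of Theorem \ref{thm:main} is assembled, we assume that $|S|>1$. Subsets of $S$ carry the metric $d$ unless stated otherwise.

\subsection{Models without leaves}

The \emph{core} of a metric graph is what remains when pendant edges are deleted repeatedly; for a tree it is a single point. We show that a few additional points force any given point of $S$ to lie near the core of a model.

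Call $w\in S$ \emph{singular} if there are $a,b,c\in S$ with
\begin{equation}\label{eq:sing}
\gp acw\le3\delta\qquad\text{and}\qquad\min\{\gp abw,\gp bcw\}>\gp acw+3\delta .
\end{equation}

\begin{lemma}\label{lem:walk}
For any distinct $r,x\in S$ there is a singular point $w$ with $\gp rwx\le6\delta$.
\end{lemma}

\begin{proof}
Suppose not. We construct an infinite sequence $w_0=r,w_1=x,w_2,\dots$, with consecutive terms distinct, such that for every $k\ge1$
\begin{equation}\label{eq:walk}
\gp{w_{i-1}}{w_{i+1}}{w_i}\le3\delta\quad(1\le i<k),\qquad
\gp{w_{i-1}}{w_k}{w_i}\le6\delta\quad(1\le i\le k).
\end{equation}
This holds for $k=1$. Assume that it holds up to $k$. The second inequality with $i=1$ shows that none of $w_1,\dots,w_k$ is singular. Choose $p,q\ne w_k$ with $\gp pq{w_k}=0$. Since $w_k$ is not singular, one of $p,q$, which we call $w_{k+1}$, satisfies $\gp{w_{k-1}}{w_{k+1}}{w_k}\le3\delta$.

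We prove the second inequality for $k+1$ by downward induction on $i$. It is trivial for $i=k+1$. If it holds for $i+1$, then
\[
\gp{w_{i+1}}{w_{k+1}}{w_i}=d(w_i,w_{i+1})-\gp{w_i}{w_{k+1}}{w_{i+1}}>s-6\delta>6\delta .
\]
Condition \eqref{eq:sing} fails at $w_i$ for $(a,b,c)=(w_{i-1},w_{k+1},w_{i+1})$, so $\gp{w_{i-1}}{w_{k+1}}{w_i}\le6\delta$. This completes the construction.

By \eqref{eq:walk} we have $d(w_{i-1},w_k)\ge d(w_i,w_k)+s-12\delta>d(w_i,w_k)$. Thus $w_0,\dots,w_k$ are distinct for every $k$, which is impossible in a finite set.
\end{proof}

\begin{lemma}\label{lem:core}
Every $Z\subset S$ is contained in a set $Z^+\subset S$ of at most $5|Z|+4$ points with the following property. If $(Z^+,d_X)$ has a $(\beta,\e)$-model, then $(Z,d)$ has a $(\beta,\eta)$-model whose graph has no leaves.
\end{lemma}

\begin{proof}
We first record two inequalities valid in any metric graph $G$. Let $\pi$ be the nearest point projection to the core and let $h$ be the distance to the core. For $a,b,c,w\in G$,
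\begin{align}
\gp acw&\ge\min\{\gp abw,\gp bcw,h(w)\},\label{eq:h1}\\
\gp acw&\ge h(w)-\max\{h(a),h(c)\}.\label{eq:h2}
\end{align}
Indeed, let $o=\pi(w)$. The set $T=\pi^{-1}(o)$ is a tree attached to the rest of $G$ only at $o$. Write $a'=a$ if $a\in T$ and $a'=o$ otherwise. If $a$ or $c$ lies in $T$, then $\gp acw=\gp{a'}{c'}w$. Otherwise $\gp acw\ge h(w)=\gp{a'}{c'}w$. So \eqref{eq:h1} follows from \eqref{eq:tree} in $T$. Inequality \eqref{eq:h2} follows because $h\le\max\{h(a),h(c)\}$ on the arc $[a',c']$.

By Lemma \ref{lem:walk} we can fix a singular point $r$ and, for each $x\in Z$, a singular point $w_x$ with $\gp r{w_x}x\le6\delta$ (take $w_r=r$). Let $Z^+$ consist of $Z$, these singular points, and a triple satisfying \eqref{eq:sing} for each of them.

If $(Z^+,d_X)$ has a $(\beta,\e)$-model, then $(Z^+,d)$ has a $(\beta,\delta)$-model $(G,\phi)$ by Lemma \ref{lem:trim}. Let $w$ be one of the chosen singular points, with triple $a,b,c$. Their images in $G$ satisfy $\gp acw\le9\delta/2$ and $\min\{\gp abw,\gp bcw\}>\gp acw$. By \eqref{eq:h1}, $h(\phi(w))\le9\delta/2$. By \eqref{eq:h2}, each $x\in Z$ then satisfies
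\[
h(\phi(x))\le(6\delta+3\delta/2)+9\delta/2=12\delta .
\]
The core is isometrically embedded in $G$, so $\pi\circ\phi$ maps $Z$ to it with error at most $\delta+24\delta=\eta$.
\end{proof}

\subsection{Decomposition into filaments}

In this subsection and the next, $\beta\ge1$ and $X$ satisfies the hypothesis of Theorem \ref{thm:main}. By Lemma \ref{lem:core}, every $Z\subset S$ with $|Z|\le600\beta$ has a $(\beta,\eta)$-model without leaves, which we call a \emph{core model}. Its map is injective because $s>\eta$, and we identify $Z$ with its image.

Say that $y$ is \emph{between} $x$ and $z$ if $d(x,y)+d(y,z)\le d(x,z)+3\eta$. This holds whenever $y$ lies on a shortest path from $x$ to $z$ in a core model. Say that $x\in Z$ is \emph{flanked in $Z$} by $p,q\in Z\setminus\{x\}$ if $x$ is between $p$ and $q$ and if, for every $z\in Z\setminus\{x\}$, one of $p,q$ is between $x$ and $z$. Necessarily $p\ne q$.

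\begin{lemma}\label{lem:flank}
If $x$ is flanked in $Z$ by $p,q$, then $d(x,w)+d(w,p)>d(x,p)+s$ for every $w\in Z\setminus\{x,p\}$. In particular the pair $\{p,q\}$ is unique.
\end{lemma}

\begin{proof}
If $p$ is between $x$ and $w$, the left side is at least $d(x,p)+2d(p,w)-3\eta$. If $q$ is between $x$ and $w$, it is at least
\[
d(x,q)+d(q,p)-3\eta\ge d(x,p)+2d(x,q)-6\eta .
\]
Both bounds exceed $d(x,p)+s$. Any other flanking pair contains a point between $x$ and $p$, so it contains $p$. Likewise it contains $q$.
\end{proof}

Consider a core model of a set $Z$ with $|Z|\ge2$. After suppressing the vertices of degree two, its graph is a single loop or has minimum degree at least three. In both cases it has at most $3\beta$ edges. Parametrize an edge by $[0,\ell]$ and let $t_1<\dots<t_m$ be the positions of the points of $Z$ on it. The point at $t_i$ is \emph{inner} if $1<i<m$ and $t_{i+1}-t_{i-1}\le\ell/2$. The points at $t_{i-1}$ and $t_{i+1}$ are then its \emph{adjacent points}.

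\begin{lemma}\label{lem:inner}
An inner point is flanked in $Z$ by its adjacent points. All but at most $12\beta$ points of $Z$ are inner. All but at most $36\beta$ are inner and have inner adjacent points.
\end{lemma}

\begin{proof}
An arc occupying at most half of an edge is a shortest path, and any path from an inner point to another point of $Z$ passes through one of its adjacent points. This gives the first claim. Two arcs $[t_{i-1},t_{i+1}]$ longer than $\ell/2$ must overlap, so their indices differ by at most one. Hence each edge has at most four positions that are not inner, and each of them is next to at most two other positions.
\end{proof}

We now transfer this property from small subsets to $S$. A \emph{thread} is a sequence of distinct points $x_0,\dots,x_L$ of $S$, with $L\ge0$, in which $x_j$ is flanked in $S$ by $x_{j-1},x_{j+1}$ for $0<j<L$.

\begin{lemma}\label{lem:threads}
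The set $S$ can be partitioned into at most $36\beta$ threads.
\end{lemma}

\begin{proof}
Call $x$ \emph{regular} if it is flanked in $S$, and call the flanking points its \emph{neighbors}. For any $x\in S$, let $A(x)$ consist of $x$ and of the following points of $S\setminus\{x\}$, as far as they exist:
\begin{itemize}
\item[-] a point $p$ nearest to $x$;
\item[-] a point $q$ nearest to $x$ among those for which $p$ is not between $x$ and $q$;
\item[-] a point $z$ such that neither $p$ nor $q$ is between $x$ and $z$.
\end{itemize}
We claim that if $A(x)\subset Z\subset S$ and $x$ is flanked in $Z$ by $u,v$, then $\{u,v\}=\{p,q\}$ and $x$ is regular with these neighbors. One of $u,v$, say $u$, is between $x$ and $p$. If $u\ne p$, then $d(x,u)<d(x,p)+3\eta-s$, contrary to the choice of $p$. So $u=p$. By Lemma \ref{lem:flank}, $p$ is not between $x$ and $v$. Hence $q$ exists and $d(x,q)\le d(x,v)$. Now $v$ must be between $x$ and $q$, which forces $v=q$ in the same way. Finally $z$ cannot exist, since it would belong to $Z$. This proves the claim.

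Call $x$ \emph{good} if it is regular and has regular neighbors. Suppose that $36\beta+1$ points are not good. Let $Z$ be the union of the sets $A(y)$, where $y\in A(x)$ and $x$ is one of these points. Then $|Z|\le16(36\beta+1)\le600\beta$, so $Z$ has a core model. By Lemma \ref{lem:inner}, one of the chosen points is inner and has inner adjacent points. The claim, applied to it and then to its adjacent points, shows that it is good. This is a contradiction, so at most $36\beta$ points are not good.

If $x$ and its neighbor $p$ are both regular, then some neighbor of $p$ is between $p$ and $x$, and by Lemma \ref{lem:flank} it is $x$. Joining regular neighbors therefore defines a graph on $S$ of maximum degree at most two, whose vertices of degree two are the good points. A component that is a path is a thread, and it contains a point that is not good.

If a component is a cycle, then it is all of $S$. Otherwise take $z$ outside the cycle and a point $x$ of the cycle nearest to $z$. A neighbor of $x$ lying between $x$ and $z$ would be nearer. So in this case deleting one edge turns $S$ into a single thread.
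\end{proof}

Errors can accumulate along a thread, so we need a stronger notion. A thread $x_0,\dots,x_L$ is a \emph{filament} if for all $i<j<k$:
\begin{itemize}
\item[(F1)] $x_j$ is between $x_i$ and $x_k$;
\item[(F2)] for every $z\in S\setminus\{x_{i+1},\dots,x_{k-1}\}$, one of $x_i,x_k$ is between $x_j$ and $z$.
\end{itemize}
Every thread with $L\le2$ is a filament, and so is every interval of a filament. The \emph{interior} of a thread is $\{x_1,\dots,x_{L-1}\}$.

\begin{lemma}\label{lem:filaments}
The set $S$ is a union of at most $126\beta$ filaments, such that the interior of each is disjoint from all the others.
\end{lemma}

\begin{proof}
Cut each thread of Lemma \ref{lem:threads} greedily, from its first point, into longest possible filaments, each starting at the last point of the previous one. Every piece except the last, extended by the next point, fails to be a filament. In it, choose a minimal interval that is not a filament, and call this interval a \emph{defect}. The defects have pairwise disjoint interiors. It suffices to show that there are fewer than $7(12\beta+1)$ of them, because $36\beta+84\beta+6\le126\beta$.

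Let $x_0,\dots,x_L$ be a defect, so that $L\ge3$. By minimality, (F1) or (F2) fails for some triple $(0,j,L)$. Call $x_j$ the \emph{center} of the defect. Its \emph{witnesses} are $x_0$, $x_L$ and, if (F2) fails, a point $z$ for which it fails. We claim that (F2) still holds with a doubled error: for every $u$ outside the interior,
\begin{equation}\label{eq:almost}
\min_{y\in\{x_0,x_L\}}\big(d(x_j,y)+d(y,u)\big)\le d(x_j,u)+6\eta .
\end{equation}
By symmetry assume that $j\le L-2$. Since $x_0,\dots,x_{L-1}$ is a filament, either $x_0$ is between $x_j$ and $u$, and we are done, or $x_{L-1}$ is. Since $x_1,\dots,x_L$ is a filament, $x_j$ or $x_L$ is between $x_{L-1}$ and $u$. The first possibility would give $d(x_j,x_{L-1})\le3\eta$. The second gives \eqref{eq:almost}.

Suppose that there are at least $7(12\beta+1)$ defects. Join two of them if a witness of one lies in the interior of the other. This graph has average degree at most six, so by Tur\'an's theorem it has an independent set of size $12\beta+1$. Let $Z$ consist of the centers and witnesses of these defects. It meets the interior of each of them only in its center.

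By Lemma \ref{lem:inner}, applied to a core model of $Z$, some center $x_j$ is flanked in $Z$ by points $u,v$. Both lie outside the interior of its defect. By \eqref{eq:almost} and Lemma \ref{lem:flank}, $\{u,v\}=\{x_0,x_L\}$. Thus $x_j$ is flanked by $x_0,x_L$ in a set containing its witnesses. This contradicts the failure of (F1) or (F2).
\end{proof}

\subsection{Building the graph}

For each filament $x_0,\dots,x_L$ of Lemma \ref{lem:filaments}, call $x_2,\dots,x_{L-2}$ its \emph{middle points}. Let $Y$ be $S$ with all middle points removed. Then $|Y|\le504\beta$, so $Y$ has a core model $G$.

From now on, $F$ denotes a filament that has middle points. Write $a_F^-=x_0$, $a_F=x_1$, $b_F=x_{L-1}$ and $b_F^+=x_L$. As $F$ varies, the points $a_F,b_F$ are all distinct. By (F1) and (F2), $a_F$ is flanked in $Y$ by $a_F^-,b_F$, and $b_F$ is flanked in $Y$ by $a_F,b_F^+$.

Say that a model of $Y$ is \emph{prepared} if each pair $a_F,b_F$ is joined by a shortest path $e_F$ of length $d_G(a_F,b_F)$ whose interior contains no branch point and no point of $Y$. These paths then have disjoint interiors.

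\begin{lemma}\label{lem:surgery}
The space $Y$ has a prepared $(7\beta,\eta)$-model and a prepared $(\beta,13\eta|Y|)$-model.
\end{lemma}

\begin{proof}
If $a_F$ or $b_F$ is inner in $G$, then the other is one of its adjacent points, by Lemma \ref{lem:inner} and the uniqueness in Lemma \ref{lem:flank}. The arc joining them can serve as $e_F$. There remain at most $6\beta$ filaments. For each of them add an edge from $a_F$ to $b_F$ of length $d_G(a_F,b_F)$. No distance changes, and we obtain the first model.

For the second, start again from $G$. For every $F$ choose a shortest path $P_F$ from $a_F$ to $b_F$, and a point $m_F\in P_F$ that is not a vertex and satisfies $3\eta<d_G(a_F,m_F)<4\eta$. Cut $G$ at every $m_F$, replacing it by two leaves. Then add, for every $F$, an edge $e_F$ from $a_F$ to $b_F$ of length $d_G(a_F,b_F)$. Call the result $G'$. Every path in $G'$ maps to a path of the same length in $G$, so $d_{G'}\ge d_G$ on $Y$.

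Call a pair of distinct points $y,z\in Y$ \emph{primitive} if $d(y,w)+d(w,z)>d(y,z)+s$ for all other $w\in Y$. By Lemma \ref{lem:flank}, the pairs $a_F,b_F$ are primitive. We claim that \emph{if a shortest path in $G$ joining a primitive pair $y,z$ contains $m_F$, then $\{y,z\}=\{a_F,b_F\}$}.

Since $d_G(a_F,m_F)<4\eta$, we have $d(y,a_F)+d(a_F,z)\le d(y,z)+11\eta$. So $a_F\in\{y,z\}$, say $y=a_F$. One of $a_F^-,b_F$ is between $a_F$ and $z$, so $z\in\{a_F^-,b_F\}$. If $z=a_F^-$, then passing through $m_F$ gives
\[
d_G(a_F^-,b_F)<d_G(a_F^-,a_F)+d_G(a_F,b_F)-6\eta .
\]
This is impossible because $a_F$ is between $a_F^-$ and $b_F$. The claim follows. It shows that $P_F$ contains no cut point other than its own, and that every primitive pair satisfies $d_{G'}(y,z)\le d(y,z)+\eta$.

Now let $y\ne z$ be any two points of $Y$. Give the edges of the complete graph on $Y$ the positive weights $d-s$. Among the paths of least weight from $y$ to $z$, choose one with the largest number $k$ of steps. Then $k<|Y|$. Each step is primitive, since otherwise it could be subdivided without increasing the weight. The $d$-lengths of the steps sum to at most $d(y,z)+ks$, so
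\[
d_{G'}(y,z)\le d(y,z)+k(s+\eta)\le d(y,z)+13\eta|Y| .
\]

In particular $Y$ lies in one component of $G'$. The two leaves created at $m_F$ are joined along $P_F$ to $a_F$ and $b_F$, so $G'$ is connected. Each cut raises the Euler characteristic by one and each new edge lowers it by one. Hence $\beta_1(G')=\beta_1(G)$.
\end{proof}

\begin{lemma}\label{lem:insert}
A prepared $(\beta',E)$-model of $Y$ extends to a $(\beta',E+14\eta)$-model of $S$.
\end{lemma}

\begin{proof}
Place each middle point $x$ of $F$ on $e_F$, at distance $d(a_F,x)$ from $a_F$. By (F1), the remaining length $d_G(a_F,b_F)-d(a_F,x)$ differs from $d(x,b_F)$ by at most $4\eta$; in particular it is positive. By (F1) again, and because $e_F$ is a shortest path, the error on two middle points of $F$ is at most $3\eta$.

Suppose that $z$ is not a middle point of $F$. By (F2), $d(x,z)$ is within $3\eta$ of
\[
\min\{d(x,a_F)+d(a_F,z),\ d(x,b_F)+d(b_F,z)\}.
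\]
In the graph the corresponding identity is exact. So the error on $(x,z)$ exceeds the larger of the errors on $(a_F,z)$ and $(b_F,z)$ by at most $7\eta$. Apply this first to $z\in Y$, and then to the middle points $z$ of the other filaments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $S$ be given by Lemma \ref{lem:rake}. If $|S|=1$, then $X$ has a $(0,2s\log n)$-model and we are done.

If $|S|>1$, Lemma \ref{lem:walk} gives points $w,a,b,c$ satisfying \eqref{eq:sing}. By \eqref{eq:tree} they have no $(0,\delta)$-model for $d$, so by Lemma \ref{lem:trim} they have no $(0,\e)$-model for $d_X$. Thus $\beta\ge1$. Lemmas \ref{lem:surgery} and \ref{lem:insert} give a $(\beta,13\cdot504\beta\eta+14\eta)$-model and a $(7\beta,15\eta)$-model of $S$. Lemma \ref{lem:rake}(iii) concludes the proof.
\end{proof}

\begin{corollary}\label{cor:exact}
A finite metric space embeds isometrically in a metric graph of first Betti number at most $\beta$ if and only if each of its subsets of at most $K\beta+4$ points does.
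\end{corollary}

\subsection{Bounding the Gromov-Hausdorff distance}

If $d_{GH}(X,G)<\e/2$ and $\beta_1(G)\le\beta$, then every subset of $X$ has a $(\beta,\e)$-model. For geodesic spaces we obtain a converse.

\begin{theorem}\label{thm:gh}
Let $X$ be a compact geodesic space covered by $n\ge2$ balls of radius $\rho>0$, and let $\e\ge0$. If every subset of at most $K\beta+4$ points of $X$ has a $(\beta,\e)$-model, then there is a metric graph $G'$ with $\beta_1(G')\le\beta$ and
\[
d_{GH}(X,G')\le C'(\beta+1)\big(\rho+(\beta+\log n)\e\big),
\]
where $C'$ is an absolute constant. In particular, $X$ is a Gromov-Hausdorff limit of graphs of first Betti number at most $\beta$ if and only if each of these subsets embeds isometrically in such a graph.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:main} to the centers of the balls, and send each point of $X$ to the image of a nearest center. This gives a $(\beta,E)$-model $(G,\phi)$ of $X$, with $E=2\rho+C(\beta+\log n)\e$. Let $G'$ be the closed $7E$-neighborhood of the finite set $\phi(X)$, with its own path metric $d'\ge d_G$. The set $\phi(X)$ is $7E$-dense in $G'$. It therefore suffices to prove that
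\begin{equation}\label{eq:gh}
d'(\phi(x),\phi(y))\le d_X(x,y)+6(2\beta+1)E\qquad\text{for all }x,y\in X,
\end{equation}
which also shows that $G'$ is connected.

We count merging points as in \cite{CS}. Let $f=d_G(\phi(x),\cdot)$, and call a point of $G$ \emph{merging} if $f$ decreases from it in at least two directions. Subdivide $G$ so that $f$ is monotone on each edge. Every vertex other than $\phi(x)$ is the upper end of an edge, so by Euler's formula there are at most $\beta$ merging points.

Let $\gamma:[0,d_X(x,y)]\to X$ be a geodesic from $x$ to $y$, and put $p(t)=\phi(\gamma(t))$. Then $|f(p(t))-t|\le E$. Divide the domain of $\gamma$ at the values $f(v)\pm3E$, for $v$ merging. This gives at most $2\beta+1$ intervals $[t,t']$. We show that $d'(p(t),p(t'))\le t'-t+6E$ for each of them, which implies \eqref{eq:gh}.

If $t'-t\le6E$, a shortest path of $G$ from $p(t)$ to $p(t')$ has length at most $t'-t+E$ and lies in $G'$. Otherwise no merging point has its value in $J=[t-2E,t'+2E]$. Sample $[t,t']$ in steps of at most $E$, and join the images of consecutive samples by shortest paths of $G$. Their union lies in $G'\cap f^{-1}(J)$ and contains a simple arc from $p(t)$ to $p(t')$. Along this arc $f$ has slope $\pm1$ and no interior local maximum. The length of the arc is thus at most $f(p(t))+f(p(t'))-2(t-2E)\le t'-t+6E$.

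For the last assertion, take $\e=0$ and let $\rho\to0$. The reverse implication follows from the limiting argument of Section \ref{sec:prelim}.
\end{proof}

\section{Graphs with arbitrarily many cycles}\label{sec:level}

The \emph{level} of a graph is the largest first Betti number of its blocks, that is, of its $2$-connected components and bridges. For isometric embeddings, the size of the test subsets can be bounded in terms of the level alone. All embeddings in this section are isometric.

\begin{theorem}\label{thm:level}
There is an absolute constant $K'$ such that a finite metric space embeds in a metric graph of level at most $k$ if and only if each of its subsets of at most $K'k+4$ points does.
\end{theorem}

Call a subset $A$ of a finite metric space $(X,d)$ a \emph{cut} if, for all $a,a'\in A$ and $b,b'\in X\setminus A$,
\begin{equation}\label{eq:cut}
d(a,a')+d(b,b')\le d(a,b)+d(a',b')=d(a,b')+d(a',b).
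\end{equation}
This is automatic when $a=a'$ or $b=b'$. It also holds if $X$ lies in a space where some point $o$ satisfies $d(a,b)=d(a,o)+d(o,b)$ for all $a\in A$ and $b\notin A$. Cuts are preserved by complementation and restriction, and a trimming of $d$ has the same cuts as $d$. A cut is \emph{proper} if both sides have at least two points. The space $X$ is \emph{prime} if $|X|\ge4$ and it has no proper cut. A finite subset of a tree is never prime.

If $a,a'$ belong to a cut $A$, then $d(a,\cdot)-d(a',\cdot)$ is constant outside $A$. So in a quadruple whose other three points lie outside $A$, replacing $a$ by $a'$ does not affect \eqref{eq:cut}. This gives two rules.
\begin{itemize}
\item[(R1)] If $q,y,y'$ are distinct and $\{q,y\}$, $\{q,y'\}$ are cuts of $X$, then $\{y,y'\}$ is a cut of $X\setminus\{q\}$.
\item[(R2)] If $A$ is a cut of $X$ and $a\in A$, then every cut of $(X\setminus A)\cup\{a\}$ not containing $a$ is a cut of $X$.
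\end{itemize}
In (R2), the quadruples with two points in $A$ satisfy \eqref{eq:cut} because $A$ is a cut.

\begin{lemma}\label{lem:prime}
Let $X$ be a finite metric space.
\begin{itemize}
\item[(i)] If $X$ has a proper cut and its proper subsets embed in graphs of level at most $k$, then so does $X$.
\item[(ii)] If $X$ is prime and embeds in a graph of level at most $k$, then some trimming of $X$ embeds injectively in a graph $H$ without leaves, with $\beta_1(H)\le k$. In particular $X$ has a $(k,0)$-model.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $A,B$ be the two sides. Fix $a_0\in A$ and $b_0\in B$, and put $D=d(a_0,b_0)$. By \eqref{eq:cut}, $d(a,b)=d(a,b_0)+d(a_0,b)-D$ for $a\in A$ and $b\in B$. Let
\[
t=\min_{a,a'\in A}\gp a{a'}{b_0},\qquad t'=\min_{b,b'\in B}\gp b{b'}{a_0}.
\]
Then $t\le D$, and the inequality in \eqref{eq:cut} gives $t+t'\ge D$. We can therefore trim $b_0$ by $t$ in $A\cup\{b_0\}$, and $a_0$ by $D-t$ in $B\cup\{a_0\}$. For $\e=0$ the construction of Lemma \ref{lem:trim} only contracts edges, which does not increase the level. So both trimmed spaces embed in graphs of level at most $k$. Gluing the image of $b_0$ in the first to the image of $a_0$ in the second gives an embedding of $X$.

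(ii) Subdivide the graph so that it is simple and the points of $X$ are vertices. Consider the nearest point projections of $X$ to the blocks. If each projection had at most two points, we could replace each block by a shortest path between them, and $X$ would embed in a tree. So the projection to some block $H$ has at least three points, and $H$ has no leaves. Each fiber of this projection is a cut whose complement has at least two points, so the projection is injective. It realizes the trimming by $\lambda(x)=\operatorname{dist}(x,H)$. Attaching pendant edges to $H$ gives a $(k,0)$-model of $X$.
\end{proof}

\begin{lemma}\label{lem:chain}
A prime space $X$ with at least five points has a prime subset $Y$ with $1\le|X\setminus Y|\le4$.
\end{lemma}

\begin{proof}
By the four-point theorem, some quadruple of $X$ does not embed in a tree, and it is prime by Lemma \ref{lem:prime}(i). Let $Y$ be a largest prime proper subset of $X$, and suppose that $|X\setminus Y|\ge5$.

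We claim that every set $W$ with $Y\subset W\subset X$ and $|W\setminus Y|\le4$ can be partitioned into cuts of $W$, each containing exactly one point of $Y$. This is clear for $W=Y$. Otherwise $W$ has a proper cut, and since $Y$ is prime, one side $A$ contains at most one point of $Y$. Choose $a\in A$, in $Y$ if possible. Partition $(W\setminus A)\cup\{a\}$ by induction, and add $A$ to the class of $a$. Rule (R2), applied to each class or to its complement, proves the claim.

In particular, for each $p\in X\setminus Y$ there is a point $y(p)\in Y$ such that $\{p,y(p)\}$ is a cut of $Y\cup\{p\}$. It is unique by (R1). Hence all the partitions above are restrictions of the partition of $X$ into the classes $\{y\}\cup\{p:y(p)=y\}$. Every quadruple lies in some $W$, so these classes are cuts of $X$. One of them is proper, a contradiction.
\end{proof}

\begin{lemma}\label{lem:delete}
Let $Y$ be a prime subset of a metric graph. Let $u^-,u,x,v,v^+$ be consecutive points of $Y$ on a shortest path contained in the interior of an edge. Then $Y\setminus\{x\}$ is prime.
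\end{lemma}

\begin{proof}
Suppose that $Y\setminus\{x\}$ has a proper cut with sides $A\ni u$ and $B$. We show that $A\cup\{x\}$ is a cut of $Y$, which is impossible.

Assume first that $v\in A$. For $b\in B$, $d(x,b)$ is the minimum of $d(x,w)+d(w,b)$ over $w\in\{u,v\}$. Since $d(u,\cdot)-d(v,\cdot)$ is constant on $B$, the same $w$ attains the minimum for all $b$. For $a\in A$, condition \eqref{eq:cut} for the pair $x,a$ now follows from the condition for $w,a$ and the triangle inequality.

Assume now that $v\in B$. We first show that $u^-\in A$. If not, take $a\in A\setminus\{u\}$. A shortest path from $u$ to $a$ passes through a point $w\in\{u^-,v\}$; let $w'$ be the other one. By \eqref{eq:cut},
\[
d(u,a)+d(w,w')\le d(u,w')+d(a,w)=d(u,w')+d(u,a)-d(u,w),
\]
which contradicts $d(w,w')=d(w,u)+d(u,w')$.

So $u^-\in A$, and $d(u,\cdot)-d(u^-,\cdot)$ is constant on $B$. This function is negative at $v$. Hence no shortest path from $u$ to a point of $B$ passes through $u^-$, and they all pass through $x$. Symmetrically, all shortest paths from $v$ to points of $A$ pass through $x$. For $a\in A$ and $b\in B$ we obtain
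\[
d(a,b)=d(a,v)+d(u,b)-d(u,v)=d(a,x)+d(x,b).
\]
Thus $A\cup\{x\}$ is a cut.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:level}]
The case $k=0$ is the four-point theorem, so let $k\ge1$. Suppose that $X$ does not embed in a graph of level at most $k$, although all its proper subsets do, and that $|X|>K'k+4$ for a large constant $K'$. By Lemma \ref{lem:prime}(i), $X$ is prime. By Corollary \ref{cor:exact}, it has a subset $X_0$ of at most $Kk+4$ points with no $(k,0)$-model.

Take $Y$ from Lemma \ref{lem:chain}. By Lemma \ref{lem:prime}(ii), a trimming of $Y$ lies in a graph with at most $3k$ edges. Divide these edges at their midpoints and at the points of $X_0\cap Y$. This gives at most $(K+6)k+4$ arcs, each a shortest path. If $K'$ is large enough, one of them contains $204$ consecutive points of $Y$ in its interior. Let $R$ consist of the middle $200$. Then $R$ is disjoint from $X_0$, and by Lemma \ref{lem:delete}, deleting one or two points of $R$ from $Y$ leaves a prime set.

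Let $x\in R$. The set $X\setminus\{x\}$ contains $X_0$, so it is not prime, by Lemma \ref{lem:prime}(ii). Since $Y\setminus\{x\}$ is prime, there is a proper cut $A_x$ of $X\setminus\{x\}$ containing at most one point of $Y$. The set $A_x$ is not a cut of $X$, and in any quadruple violating \eqref{eq:cut}, $x$ must be one of the two points outside $A_x$. So a given set equals $A_x$ for at most two points $x$, and there are at least $100$ different sets $A_x$.

There are at most $15$ possibilities for the nonempty set $A_x\setminus Y$. We can therefore find four points $x\in R$ with $A_x=Q\cup\{y_x\}$, for the same nonempty $Q\subset X\setminus Y$ and distinct $y_x\in Y$. Among the six pairs of these points, some pair $x,x'$ satisfies $y_x\ne x'$ and $y_{x'}\ne x$. Fix $q\in Q$. Both $\{q,y_x\}$ and $\{q,y_{x'}\}$ are cuts of $(Y\setminus\{x,x'\})\cup\{q\}$. By (R1), $\{y_x,y_{x'}\}$ is a proper cut of the prime set $Y\setminus\{x,x'\}$. This contradiction proves the theorem.
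\end{proof}

\section{Algorithm}\label{sec:algo}

The proof of Theorem \ref{thm:main} does not require searching through all small subsets. Given $X$, $\beta$ and $\e>0$, first compute $S$ as in Lemma \ref{lem:rake}. If $|S|=1$, return the resulting tree. If $|S|>1$ and $\beta=0$, return a quadruple satisfying \eqref{eq:sing} as an obstruction. Otherwise compute the threads and the defects. If one of the counts in Lemmas \ref{lem:threads} and \ref{lem:filaments} is exceeded, the set $Z$ built in that proof has no core model, and $Z^+$ is an obstruction. In the remaining case, compute $Y^+$. All this takes a number of arithmetic operations polynomial in $n$, with an exponent independent of $\beta$.

It remains to test the single set $Y^+$. Fix the combinatorial type of a model and a path for each pair $x,y$. The edge lengths must make this path no longer than $d_X(x,y)+\e$, and every simple path from $x$ to $y$ no shorter than $d_X(x,y)-\e$. The test thus consists of linear programs whose number and size depend only on $\beta$. If it succeeds, Lemmas \ref{lem:core}, \ref{lem:surgery}, \ref{lem:insert} and \ref{lem:rake} construct the two models of Theorem \ref{thm:main}. So the algorithm returns either these models or a set of at most $K\beta+4$ points with no $(\beta,\e)$-model.

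This also handles outliers. Suppose that $X$ has a $(\beta,\e)$-model once $m$ unknown points are removed. Every obstruction contains one of them. Deleting each obstruction that is found and starting again, we obtain the two models after discarding at most $(K\beta+4)m$ points.

\section{Examples}\label{sec:ex}

The first example shows that the size of the subsets in Theorem \ref{thm:main} has the right order.

\begin{proposition}\label{prop:size}
For every $\beta\ge1$ there is a metric space with $3\beta+3$ points that has no $(\beta,0)$-model, although all its proper subsets have one.
\end{proposition}

\begin{proof}
Take $\beta+1$ cycles $o\,u_i\,w_i\,v_i$ with unit edges, sharing only the vertex $o$. Let $X$ consist of all the vertices except $o$. If a point is deleted, the three remaining vertices of its cycle embed in a tree, which can replace that cycle.

Suppose that $X$ embeds isometrically in $G$. Choose a point $m_i$, not a vertex, in the interior of a shortest path $P_i$ from $u_i$ to $w_i$. It is at distance more than $1$ from $v_i$, and more than $2$ from the points of $X$ on the other cycles. So the points $m_i$ are distinct, and they avoid the following paths: the paths $P_j$ with $j\ne i$; the shortest paths from $w_j$ to $v_j$; and the shortest paths from $u_j$ or $v_j$ to $u_l$ or $v_l$ with $j\ne l$. Cutting $G$ at all the $m_i$ therefore leaves $X$, and both halves of every $P_i$, in one component. The cut graph is connected, so $\beta_1(G)\ge\beta+1$.
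\end{proof}

The second example, a variant of the standard one for trees, shows that allowing cycles does not remove the logarithm, whatever the size of the test subsets.

\begin{proposition}\label{prop:log}
Fix $\beta\ge0$ and $m\ge2$. Let $X=\{1,\dots,n\}$ with $d(i,j)=\log(1+|i-j|)$. Every subset of at most $m$ points has a $(0,\log m)$-model. For $n$ large enough, $X$ has no $(\beta,\frac1{20}\log n)$-model.
\end{proposition}

\begin{proof}
For $i<j$ in a subset $Z$ of at most $m$ points, let $g(i,j)$ be the largest gap between consecutive points of $Z\cap[i,j]$. Then $\log(1+g)$ is an ultrametric, so it embeds in a tree. It is within $\log m$ of $d$.

Suppose that $(G,\phi)$ is a $(\beta,E)$-model of $X$ with $E=\frac1{20}\log n$. Choose $\beta+1$ intervals of $\lfloor n^{1/3}\rfloor$ integers, separated by gaps of at least $n/(2\beta+2)$. Each has diameter $D=\log\lfloor n^{1/3}\rfloor$. For each interval, take the union of shortest paths between the images of its pairs of points. If two of these unions met, we would have $\log(n/(2\beta+2))\le D+2E$, which is false for large $n$. So one of them is a tree.

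Let $[i,j]$ be the corresponding interval. In this tree the arc $[\phi(i),\phi(j)]$ is covered by the arcs $[\phi(l),\phi(l+1)]$ with $i\le l<j$. Its midpoint is therefore within $1+E$ of some $\phi(l)$. Both $d(i,l)$ and $d(l,j)$ are then at most $(D+E)/2+1+2E$, whereas one of them is at least $D-1$. This gives $E\ge(D-4)/5$, which is false for large $n$.
\end{proof}

\section{Discussion}

Closeness to a graph with few cycles can be read, like closeness to a tree, from distance matrices of bounded size. Three questions remain open. The first is the exact number of points needed in Corollary \ref{cor:exact}, which we have only placed between $3\beta+3$ and $3000\beta+4$. The second is whether the two conclusions of Theorem \ref{thm:main} can be combined into a $(\beta,C\e\log n)$-model. The term $\beta\e$ arises only in Lemma \ref{lem:surgery}, where one shortest path may be rerouted around many cuts, and we do not know whether it is necessary. The third is whether Theorem \ref{thm:level} has a stable version, with an error of order $\e\log n$ for each fixed level. Our proof deletes one point at a time and gives no such bound.

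\end{document}
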